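# A NARROW-BAND MAX-FLOW APPROACH TO NON-CONVEX TOTAL VARIATION LABELING: LOGARITHMICALLY MANY LAYERS AFTER A RANDOM TILT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation labeling with $n+1$ equally spaced labels and a non-convex data term is solved globally by a max-flow computation over $n$ copies of the image domain. We show that a random linear perturbation makes the dependence on $n$ logarithmic. Let $\kappa$ be the mean total concavity of the data term, and add $\theta\int u$ to the energy, where $\theta$ is a single random number, uniform on an interval of length $\sigma$. For $n$ a power of two, a coarse-to-fine algorithm finds an exact global minimizer of this tilted problem. Its max-flow problems have total expected size at most $4(1+2\kappa/\sigma)\log_2 n$ copies of the domain. The result holds for isotropic total variation on a continuous domain and for total variation on graphs. With continuous labels, the algorithm gives pointwise bounds on all minimizers, whose expected distance decreases geometrically. On nearest-neighbor grids with equal weights and spatially regular data, a variant removes one space dimension instead. The tilt cannot be dispensed with: under the Strong Exponential Time Hypothesis, the exponent of $n$ in Ishikawa's construction is optimal already for cubic data terms on two-dimensional 4-neighbor grids.

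**Key words.** multilabeling, continuous max-flow / min-cut, total variation, narrow band, smoothed analysis

**AMS subject classifications.** 68U10, 90C26, 49M29, 68Q25

## 1. Introduction

Stereo reconstruction and robust image restoration are commonly posed as

$$\min_{u}\ \int_\Omega \rho(u(x),x)\,dx+J(u). \tag{1.1}$$

Here $\Omega$ is a continuous or discrete image domain, $J$ is the total variation, and $u$ takes values in $[0,1]$ or in $\{0,1/n,\dots,1\}$. The data term $\rho$ is usually not convex in $u$, and descent methods can stop at poor local minima.

**1.1. Lifting and Its Cost.** Ishikawa [17] solved the discrete problem globally by a minimum cut in a layered graph. Pock et al. [25] gave a continuous counterpart. Bae, Yuan, Tai and Boykov [3] derived the dual max-flow model on a stack of continuous domains, with solvers that are especially effective at high precision.

All these methods use a number of layers proportional to $n$, so each further bit of label precision doubles the problem. Sublabel-accurate and polynomial liftings [23, 5] reduce the discretization error, but their known rates are algebraic. The general algorithms for continuous submodular minimization in [2, 1] are likewise polynomial in the inverse accuracy; see [8] for a recent account.

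Convex data terms behave much better. Their level sets decouple, and bisection of the label range solves (1.1) with about $\log_2 n$ cuts of the size of $\Omega$ [15, 10, 12].

**1.2. Coarse-to-Fine Approaches.** It is natural to solve a coarse problem first and refine only near its solution [22, 4]. The band chosen in this way may miss the global minimizer. Methods that enlarge the band until optimality is certified, or discard only provably useless labels, avoid this risk [21, 28]. We know of no guarantee that they keep the band small for general non-convex data.

**1.3. Motivations and Contributions.** We ask whether a non-convex problem can be solved globally with as few layers as a convex one. The answer involves the mean total concavity $\kappa$, defined in (3.1). For smooth data, $\kappa$ is the average over $x$ of $\int_0^1(\partial_t^2\rho)_-\,dt$. A *tilt* is the addition of $\theta\int_\Omega u\,dx$ to (1.1). Our results are the following.

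- We give a narrow-band algorithm that is correct for every tilt, including $\theta=0$. Let $n=2^K$ and let $\theta$ have density at most $1/\sigma$. The algorithm then uses, in expectation, the equivalent of at most $4K(1+2\kappa/\sigma)$ layers (Theorem 4.1). For $\kappa=0$ this is the order known for convex data.
- On graphs of bounded degree, given access to the extreme slopes of $\rho$ on intervals, the running time is with high probability almost linear in $|\Omega|(1+\kappa/\sigma)$ and polynomial in $\log n$ and the bit length of the data (Corollary 4.2).
- On $d$-dimensional nearest-neighbor grids with equal weights and $N$ pixels, $d\ge2$, assume that the slopes of $\rho$ are spatially Lipschitz with constant $\Lambda$. Then minimum cuts with $O(n+n\Lambda N^{1-1/d}/\sigma)$ nodes in expectation solve the tilted problem exactly (Theorem 5.2).
- Assume the Strong Exponential Time Hypothesis (SETH). Without a tilt, no algorithm runs in time $n^{1-\eta}$ times a polynomial in the input length, for any $\eta>0$. This holds for cubic data terms on planar 4-neighbor grids. With a tilt, some power of $\kappa/\sigma$ is necessary (Theorem 6.1).

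The upper bounds belong to smoothed analysis [26, 6], but they need only one random number. The comparison principle that we use is due to Topkis [27], and auxiliary monotone problems have been used to fix labels before [19]. The new ingredient is a bound on the volume of the region that remains undecided. The lower bound builds on parametric shortest path constructions [9, 24, 14]. Related recent hardness results concern general polynomial couplings [13] or cut functions of general digraphs [18].

## 2. Related Works

We recall the standard facts that are needed. Two settings are treated together.

- **(C)** $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain and $J(u)=\int_\Omega C(x)|\nabla u|$, with $C$ positive and continuous on $\overline\Omega$.
- **(G)** $\Omega$ is the vertex set of a graph with $N$ vertices, $dx$ is counting measure, and $J(u)=\sum_{xy}C_{xy}|u(x)-u(y)|$ with $C_{xy}\ge0$.

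In both settings $J$ is a seminorm that vanishes on constants, and

$$J(u\wedge v)+J(u\vee v)\le J(u)+J(v),\qquad J(u)=\int_{\mathbb R}J(\mathbf 1_{\{u>t\}})\,dt. \tag{2.1}$$

We describe the data term by its *slope* $f=\partial_t\rho$. For bounded measurable $f$, let $P(f;a,b)$ be the problem

$$\min_{a\le u\le b}\ \int_\Omega\int_a^{u(x)}f(t,x)\,dt\,dx+J(u).$$

By the direct method, its solutions form a nonempty compact subset of $L^1(\Omega)$.

**2.1. Comparison of Minimizers.**

**Proposition 2.1.** *Let $a_1\le a_2$, $b_1\le b_2$, and $f_1\ge f_2$ on $(a_2,b_1)\times\Omega$. If $u_i$ solves $P(f_i;a_i,b_i)$ for $i=1,2$, then $u_1\wedge u_2$ solves the first problem and $u_1\vee u_2$ solves the second.*

*Proof.* Both new functions are feasible. Replacing $(u_1,u_2)$ by them does not increase the sum of the total variations. It decreases the sum of the data terms by the integral of $f_1-f_2$ over $\{(t,x):u_2(x)<t<u_1(x)\}$, which is nonnegative. Neither energy can fall below its minimum, so both new functions are optimal. □

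Taking the two problems equal, and maximizing or minimizing $\int u$ among solutions, shows that each problem has a largest and a smallest solution. We use the proposition in the following form:

> Every solution of the first problem lies below the largest solution of the second. Every solution of the second lies above the smallest solution of the first.

**2.2. Revisit the Layered Model.**

**Proposition 2.2.** *Let $1/\delta$ be an integer, and let $f(t,x)=f_j(x)$ for $j\delta<t<(j+1)\delta$. The largest and smallest solutions of $P(f;0,1)$ take values in $\delta\mathbb Z$.*

*Proof.* For a solution $u$ and $0<\tau<1$, put
$$u^\tau=\delta\sum_{j\ge0}\mathbf 1_{\{u>(j+\tau)\delta\}}.$$
The average of $u^\tau$ over $\tau$ is $u$. The average of its data term is that of $u$, since $\rho$ is affine on each cell. By (2.1), the average of $J(u^\tau)$ is at most $J(u)$. Hence almost every $u^\tau$ is a solution. If $u$ is the largest solution, then $u^\tau\le u$, and averaging forces equality. The smallest solution is treated in the same way. □

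Finite label sets are therefore a special case of continuous labels: interpolate $\rho$ linearly. With $\lambda_j=\mathbf 1_{\{u>j\delta\}}$, the finite problem becomes the min-cut model

$$\min_{1\ge\lambda_0\ge\lambda_1\ge\dots\ge0}\ \sum_{j=0}^{1/\delta-1}\Big(\int_\Omega f_j\lambda_j\,dx+J(\lambda_j)\Big). \tag{2.2}$$

Its max-flow dual is the model of [17] in setting (G) and of [3] in setting (C).

Allowing $\lambda_j\in[0,1]$ is exact. Indeed, by (2.1), a relaxed solution is the average of its thresholdings at a common level, and almost all of these are solutions. This remains true if some values $\lambda_j(x)$ are frozen at $0$ or $1$.

We measure the size of (2.2) by the *volume* of the set of unfrozen pairs $(j,x)$, that is, the sum of the measures of its layers. In setting (G) this is the number of non-terminal nodes of the flow network.

## 3. Narrow-Band Min-Cut Models

Assume that $f=g-c$, where $g$ and $c$ are bounded, measurable and nondecreasing in $t$. Thus $\rho(\cdot,x)$ is a difference of convex Lipschitz functions. Define

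$$\kappa=\frac1{|\Omega|}\int_\Omega\big(c(1,x)-c(0,x)\big)\,dx. \tag{3.1}$$

Convex parts of $\rho$ do not contribute, however sharp their kinks. The truncated quadratic $\min\{(t-I(x))^2,\tau^2\}$ has $\kappa\le4\tau$. Every bounded data term on a finite label set admits such a decomposition.

**3.1. Upper and Lower Problems.** Let $\delta_k=2^{-k}$. For each $x$, define $\underline f^k$ and $\overline f^k$ on the cell $(j\delta_k,(j+1)\delta_k)$ as the essential infimum and supremum of $f(\cdot,x)$ on that cell. Put $u_0^-=0$ and $u_0^+=1$. For $k\ge1$, let

- $u_k^+$ be the largest solution of $P(\underline f^k+\theta;0,1)$;
- $u_k^-$ be the smallest solution of $P(\overline f^k+\theta;0,1)$.

By Proposition 2.2, both take values in $\delta_k\mathbb Z$.

**Proposition 3.1.** *Every solution of $P(f+\theta;0,1)$, and every solution of either problem at stage $k+1$, lies between $u_k^-$ and $u_k^+$.*

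*Proof.* The case $k=0$ is trivial. Otherwise $\underline f^k\le\underline f^{k+1}\le f\le\overline f^{k+1}\le\overline f^k$, and Proposition 2.1 applies. □

**3.2. Volume of the Band.** For a given $\theta$, a tiny change of slope can move the minimizer across the whole label range. The next identity shows that this is rare. It is a form of the mass conservation that underlies $L^1$-contraction for order-preserving maps [11].

**Proposition 3.2.** *Let $a\le b$ be bounded slopes on $(0,r)\times\Omega$. Let $A_\theta$ be the largest solution of $P(a+\theta;0,r)$ and $B_\theta$ the smallest solution of $P(b+\theta;0,r)$. Then $B_\theta\le A_\theta$, and*

$$\int_{\mathbb R}\|A_\theta-B_\theta\|_{L^1}\,d\theta=\int_\Omega\int_0^r(b-a)\,dt\,dx. \tag{3.2}$$

*Proof.* The inequality follows from Proposition 2.1. Let $m_a(\theta)$ be the optimal value of the first problem. It is an infimum of affine functions of $\theta$ with slopes in $[0,r|\Omega|]$, so it is concave and Lipschitz. The number $\int A_\theta$ is a supergradient at $\theta$. Hence $m_a'(\theta)=\int A_\theta$ almost everywhere.

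Fix $T>\max\{\|a\|_\infty,\|b\|_\infty\}$. Both problems have the unique solution $0$ for $\theta\ge T$, and the unique solution $r$ for $\theta\le-T$. Therefore
$$\int_{-T}^T\int_\Omega A_\theta\,dx\,d\theta=m_a(T)-m_a(-T)=Tr|\Omega|-\int_\Omega\int_0^ra\,dt\,dx.$$
Subtracting the same formula for $B_\theta$ gives (3.2). □

Applied directly to $\underline f^k$ and $\overline f^k$, this identity would charge the convex part of $\rho$ too. We avoid this by first shifting the upper problem down by one cell.

**Theorem 3.3.** *For each $k\ge0$ there is a measurable function $R_k\ge0$ such that, for every $\theta$,*
$$\|u_k^+-u_k^-\|_{L^1}\le\delta_k|\Omega|\,\big(1+R_k(\theta)\big),\qquad\text{and}\qquad\int_{\mathbb R}R_k\,d\theta\le2\kappa.$$

*Proof.* Take $R_0=0$. For $k\ge1$, write $\delta=\delta_k$, and define on $(0,1-\delta)\times\Omega$
$$b(t,x)=\overline f^k(t,x),\qquad a(t,x)=\min\{\underline f^k(t+\delta,x),\,b(t,x)\}.$$
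Let $A_\theta,B_\theta$ be as in Proposition 3.2, with $r=1-\delta$.

Since $J$ is unchanged by adding constants, $u_k^+-\delta$ solves $P(\underline f^k(\cdot+\delta,\cdot)+\theta;-\delta,1-\delta)$. Proposition 2.1 gives $u_k^+-\delta\le A_\theta$. Applying it to $P(b+\theta;0,1-\delta)$ and $P(\overline f^k+\theta;0,1)$ gives $B_\theta\le u_k^-$. Thus
$$0\le u_k^+-u_k^-\le\delta+A_\theta-B_\theta.$$

Let $t$ lie in cell $j$ and $t'$ in cell $j+1$. Since $g$ is nondecreasing,
$$f(t,x)-f(t',x)\le c((j+2)\delta,x)-c(j\delta,x).$$
The right side therefore bounds $b-a$ on cell $j$. Summing over $0\le j\le1/\delta-2$ gives
$$\int_\Omega\int_0^{1-\delta}(b-a)\,dt\,dx\le2\delta\kappa|\Omega|.$$
Set $R_k(\theta)=\|A_\theta-B_\theta\|_{L^1}/(\delta|\Omega|)$ and apply (3.2). □

## 4. Max-Flow Algorithm

**4.1. Coarse-to-Fine Scheme.**

> **Algorithm 1.** Start from $u_0^-=0$, $u_0^+=1$. For $k=1,\dots,K$:
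>
> - Form the band $\mathcal B_k=\{(j,x):u_{k-1}^-(x)\le j\delta_k<u_{k-1}^+(x)\}$. Freeze $\lambda_j(x)=1$ below it and $\lambda_j(x)=0$ above it.
> - Solve (2.2) on $\mathcal B_k$ with slopes $\underline f^k+\theta$. The largest solution gives $u_k^+$.
> - Solve (2.2) on $\mathcal B_k$ with slopes $\overline f^k+\theta$. The smallest solution gives $u_k^-$.

The algorithm does not need to know $\kappa$. Let $V_K=2\sum_{k=1}^K|\mathcal B_k|$ be the total volume of its max-flow problems. Always $V_K<4\cdot2^K|\Omega|$, so it is never much larger than the full lifted domain.

**Theorem 4.1.** *The following hold in both settings (C) and (G).*

*(i) For every $\theta$, all global minimizers of the tilted problem lie between $u_K^-$ and $u_K^+$. For the label set $\{0,1/n,\dots,1\}$ with $n=2^K$, these two functions are the smallest and the largest global minimizer.*

*(ii) If $\theta$ is random with density at most $1/\sigma$, then*
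$$\mathbb E\,V_K\le4K\Big(1+\frac{2\kappa}\sigma\Big)|\Omega|,\qquad\mathbb E\,\|u_K^+-u_K^-\|_{L^1}\le2^{-K}\Big(1+\frac{2\kappa}\sigma\Big)|\Omega|.$$

*(iii) For every $H>0$, the set of $\theta\in\mathbb R$ with $V_K>(4+H)K|\Omega|$ has measure at most $8\kappa/H$.*

*Proof.* By Propositions 2.2 and 3.1, the functions $u_k^\pm$ of Section 3.1 are feasible for the banded problems. They are therefore the extreme solutions of those problems, and the algorithm computes them. Proposition 3.1 gives the first claim of (i). In the finite case $\underline f^K=f=\overline f^K$, which gives the second.

By Theorem 3.3,
$$|\mathcal B_k|=\frac{\|u_{k-1}^+-u_{k-1}^-\|_{L^1}}{\delta_k}\le2|\Omega|(1+R_{k-1}).$$
Hence $V_K\le4|\Omega|\big(K+\sum_{k<K}R_k\big)$. Part (ii) follows from $\mathbb ER_k\le2\kappa/\sigma$, and part (iii) from Markov's inequality. □

The factor $\kappa/\sigma$ does not depend on the precision. Each additional bit of precision costs a bounded expected number of layers, whereas it doubles the full lifted model.

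**4.2. Running Time on Graphs.** We use the following theorem of [7]. A maximum flow in a network with $m$ edges and integer capacities at most $U$ can be computed deterministically in time $m^{1+o(1)}(\log U)^{O(1)}$.

**Corollary 4.2.** *In setting (G), let the degrees be bounded and let $n=2^K$. Suppose that, after a common scaling, the weights, $\sigma$, and all values of $\underline f^k,\overline f^k$ are integers of at most $\beta$ bits. Suppose also that each such value can be evaluated in time $(\beta+K)^{O(1)}$. Draw $\theta$ uniformly from $\{\sigma i/n:0\le i<n\}$. With probability at least $1-\eta$, an exact minimizer of the tilted problem is found in time*
$$\big(N(1+\kappa/\sigma)/\eta\big)^{1+o(1)}(\beta+K)^{O(1)}.$$

*Proof.* The functions $\theta\mapsto\int u_k^\pm$ are nonincreasing and take values in $[0,N]$. Replacing the uniform distribution on $[0,\sigma]$ by the stated one therefore increases the expectation of their difference by at most $N/n\le\delta_kN$. It follows that $\mathbb EV_K\le8KN(1+\kappa/\sigma)$. With probability at least $1-\eta$, $V_K$ is at most $1/\eta$ times this bound.

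Each band node has a bounded number of edges, and edges to frozen nodes become terminal edges. Infinite capacities can be replaced by a number exceeding the sum of the finite ones. Apply the max-flow theorem, and obtain the extreme cuts by searching the residual network. □

If $\rho$ is given as a full table, that table must be read once to compute the extreme slopes. The saving is then in the size of the flow problems.

**4.3. Noisy Data.** Noise in the data can supply the tilt. For example, if $\rho$ contains a quadratic fidelity term, Gaussian noise in the image perturbs the slopes as follows.

**Corollary 4.3.** *In setting (G), replace $f(t,x)$ by $f(t,x)+\xi(x)$, where the $\xi(x)$ are independent centered Gaussians of variance $s^2$. Then Algorithm 1, with no further tilt, satisfies $\mathbb EV_K\le4KN(1+\kappa\sqrt N/s)$.*

*Proof.* The mean $\bar\xi$ is independent of $\xi-\bar\xi$ and has density at most $\sqrt N/(s\sqrt{2\pi})$. Condition on $\xi-\bar\xi$, which does not change $\kappa$, and apply Theorem 4.1 with $\theta=\bar\xi$. □

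## 5. Extension to the Spatial Variables

The same principle justifies multilevel banded graph cuts. Let $\Omega=\{1,\dots,R\}^d$ with $R=2^K$ and $d\ge2$. Let $J$ have the same weight $\alpha$ on all nearest-neighbor edges, and fix the labels $\{0,1/n,\dots,1\}$.

At stage $k=0,\dots,K$, partition $\Omega$ into dyadic blocks of side $R2^{-k}$. In this section, $\underline f^k$ and $\overline f^k$ denote the minimum and maximum of $f(t,\cdot)$ over each block. Assume that

$$\frac1N\int_\Omega\int_0^1(\overline f^k-\underline f^k)\,dt\,dx\le\Lambda2^{-k}\qquad(0\le k\le K). \tag{5.1}$$

This holds, for instance, if $|f(t,x)-f(t,y)|\le\Lambda|x-y|_\infty/R$.

The next fact is a discrete version of a known property of anisotropic total variation [20].

**Proposition 5.1.** *If the slope is constant in $x$ on every block, then so are the largest and smallest solutions.*

*Proof.* Fix a coordinate direction and one interval $I$ of its partition. Let $u_i$ be the slice of a solution $u$ at coordinate $i$. The terms of the energy involving slices in $I$ are
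$$\sum_{i\in I}G(u_i)+\alpha\sum_i\|u_i-u_{i+1}\|_1.$$
The functional $G$ is the same for all $i\in I$. The second sum runs over adjacent pairs of slices that meet $I$.

Replace every slice in $I$ by one slice $u_j$, $j\in I$. By the triangle inequality, the second sum does not increase. The first sum is unchanged on average over $j$. Hence each replacement is again a solution. If $u$ is the largest solution, then $u_j\le u_i$ for all $i,j\in I$, so the slices agree. The smallest solution is treated likewise. Apply this to all directions and intervals. □

Now run Algorithm 1 with one node per block and layer, solving stage $0$ without a band.

**Theorem 5.2.** *This algorithm returns the extreme global minimizers for every $\theta$. Under (5.1), if $\theta$ has density at most $1/\sigma$, the expected total number of non-terminal nodes in its flow problems is at most*
$$2n+2^{d+1}n\,\frac\Lambda\sigma\,N^{1-1/d}.$$

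*Proof.* The slope bounds are nested and are exact at stage $K$. Correctness follows as in Theorem 4.1, using Proposition 5.1.

By (3.2) and (5.1), $\mathbb E\|u_k^+-u_k^-\|_{L^1}\le\Lambda2^{-k}N/\sigma$. Each node at stage $k+1$ accounts for $N2^{-(k+1)d}/n$ of this distance. Each of the two problems at that stage therefore has at most $2^dn(\Lambda/\sigma)2^{k(d-1)}$ nodes in expectation. Sum over $k<K$, use $\sum_{k<K}2^{k(d-1)}\le R^{d-1}$, and add the $2n$ nodes of stage $0$. □

For two labels, the count has the order of the number of pixels on an interface.

## 6. Worst-Case Cost on Two-Dimensional Images

SETH [16] states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT with $v$ variables cannot be decided in time $O(2^{(1-\varepsilon)v})$. We assume it for randomized algorithms.

**Theorem 6.1.** *Assume SETH, and fix $0<\eta<1/3$ and $c_0>0$. Consider (1.1) on square 4-neighbor grids with equal weights and labels $\{0,1/n,\dots,1\}$, where $n$ is a power of two. Let the data terms be rational polynomials of degree at most three. Write $\ell$ for the binary input length.*

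*(i) No algorithm finds a global minimizer in time $O(\ell^{c_0}n^{1-\eta})$.*

*(ii) No algorithm, given also $\sigma$, finds a global minimizer for some tilt $\theta\in[0,\sigma]$ in time $O(\ell^{c_0}(1+\kappa/\sigma)^{1/3-\eta})$.*

*Both statements include algorithms with success probability $2/3$.*

By [7], Ishikawa's graph is solved in time $(Nn)^{1+o(1)}\ell^{O(1)}$. The exponent in (i) is thus sharp.

In the proof we use the integer labels $0,\dots,n$. A label $t$ will encode a truth assignment, and the level line at height $t$ will test it.

**6.1. Parametric Paths.** A *program* consists of finite integer intervals $I_1,\dots,I_T$, convex functions $g_i$ on $I_i$, arbitrary functions $\varphi_i,\psi_i$ on $\mathbb Z$, and a number $q$. A *path* is an integer sequence $x_0,\dots,x_T$ with $x_i-x_{i-1}\in I_i$. Its cost at parameter $t$ is

$$qt^2+\sum_{i=0}^T\big(\varphi_i(x_i)+t\psi_i(x_i)\big)+\sum_{i=1}^Tg_i(x_i-x_{i-1}). \tag{6.1}$$

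Programs can be concatenated, and their costs can be multiplied by positive constants.

Fix an integer $L\ge1$, a power of two $D$, and $D_1,\dots,D_L\in\{1,D\}$. Put
$$X=4^LD,\qquad s_m=(32X)^{L-m},\qquad n=s_0,$$
$$Y_m=\Big\{\sum_{r=1}^md_rs_r:\ d_r\in\mathbb Z,\ 0\le d_r<D_r\Big\}.$$
Distinct elements of $Y_m$ differ by at least $s_m$.

The recursion below follows the idea of [9, 24, 14] of reusing a few copies of a smaller path problem. Those works count breakpoints. We need in addition that the optimal cost at every $t\in Y_L$ be exactly zero.

**Proposition 6.2.** *For $0\le m\le L$ and $|\gamma|\le s_m/2$ there is a program $M_m(\gamma)$ with $q=1$ and $3^m-1$ steps, each of absolute size less than $D$, with these properties.*

*(a) For every $x\in\mathbb Z$ and $y\in Y_m$, some path from $x$ to $x$ has cost $(t-\gamma x-y)^2$.*

*(b) Every path in $[-X,X]$ either is of the form in (a) or has cost at least $s_m^2/16$ for all real $t$.*

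*Proof.* The program $M_0(\gamma)$ has no steps and has cost $(t-\gamma x_0)^2$.

For the induction, let $s=s_{m+1}$, $|\gamma|\le s/2$, and $a=s-\gamma\in[s/2,3s/2]$. Concatenate:

1. $M_m(-2a)$ with weight $1/4$;
2. a step $x\to z$ with $0\le z-x<D_{m+1}$, of cost $-\frac12(ax+sz)^2$;
3. $M_m(2s)$ with weight $1/2$;
4. a step $z'\to x'$ with $0\le z'-x'<D_{m+1}$, of cost $-\frac12(ax'+sz')^2$;
5. $M_m(-2a)$ with weight $1/4$.

The inner parameters have absolute value at most $3s\le s_m/2$. The two step costs fit the form (6.1), because
$$-(ax+sz)^2=as(z-x)^2-a(a+s)x^2-s(a+s)z^2.$$

Suppose first that all three inner paths are of type (a) with the same $y$. Then $z'=z$. Put $r=t-y$ and use the identity
$$\tfrac12(r+2ax)^2+\tfrac12(r-2sz)^2-(ax+sz)^2=(r+ax-sz)^2.$$
The total cost is
$$\tfrac12(r+ax-sz)^2+\tfrac12(r+ax'-sz)^2.$$
If $x'=x$, this equals $\big(t-\gamma x-y-(z-x)s\big)^2$. The numbers $y+(z-x)s$ range over $Y_{m+1}$, which proves (a). If $x'\ne x$, the cost is at least $a^2/4\ge s^2/16$.

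Now consider any other path in $[-X,X]$. All inner costs are nonnegative, and there are two possibilities.

- Some inner path is not of type (a). Its weighted cost is at least $s_m^2/64$.
- All are of type (a), but two have different values of $y$. The centers of their parabolas differ by at least $s_m-6sX\ge s_m/2$. Their weighted costs sum to at least $s_m^2/32$.

The two outer steps contribute at least $-\frac{25}4s^2X^2$. Since $s_m^2/64=16s^2X^2$, the total exceeds $s^2/16$. This proves (b). □

All terms linear in $t$ come from copies of $M_0$, whose weights sum to one. Hence, in $M_L(0)$,

$$\sum_i\max_{|x|\le X}|\psi_i(x)|\le nX. \tag{6.2}$$

**6.2. Encoding a Formula.** Fix $k$ and $L$. Take a $k$-CNF formula with $q\ge1$ distinct nonempty clauses and $v$ variables, padded so that $L$ divides $v$. Split the variables into $L$ equal groups and put $D=2^{v/L}$. An assignment gives digits $d_r\in\{0,\dots,D-1\}$ and is encoded uniquely by $\sum_rd_rs_r\in[0,n)$.

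A *staircase* is a sequence $w_0=0,w_1,\dots,w_T$ with increments in $\{0,1\}$.

**Proposition 6.3.** *For some $T=O_L(qD^{k+1})$, one can construct, in time polynomial in $T$ and $v$, a cost on staircases*
$$\Phi_t(w)=qt^2+\sum_{i=0}^T\big(\varphi_i(w_i)+t\psi_i(w_i)\big),\qquad\sum_i\max|\psi_i|\le3qnX,$$
*with the following properties. If the formula is satisfiable, then $\Phi_t(w)=0$ for some staircase $w$ and integer $t\in[0,n)$. Otherwise $\Phi_t(w)\ge1/16$ for all such $w$ and $t$.*

*Proof.* Fix a clause. Set $D_r=1$ for the at most $k$ groups that it meets, and $D_r=D$ for the others. List as $\mu_1,\dots,\mu_h$, with $h\le D^k$, the partial sums $\sum d_rs_r$ over the groups that it meets, for those digits that satisfy it. Then $t$ encodes an assignment satisfying the clause exactly when $t\in\mu_j+Y_L$ for some $j$.

Write each integer position uniquely as $j(2X+1)+\xi$, with $|\xi|\le X$. Set $\mu_j=0$ for $j\notin[1,h]$. The program for the clause starts with a step of zero cost and any absolute size up to $D^k(2X+1)$. It continues with $M_L(0)$, in whose position terms we replace the position by $\xi$ and $t$ by $t-\mu_j$. At the first position of $M_L(0)$ we charge $(t-\mu_j)^2-t^2$. We also charge a penalty $W$ there, unless $\xi=0$ and $1\le j\le h$. Choose $W$ so that every penalized path costs at least $1$ for $0\le t\le n$. For fixed $k$ and $L$, all these numbers have $O(v)$ bits.

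Along an unpenalized path, $j$ stays constant after the first step, since $M_L(0)$ moves by less than $X$ in total. By Proposition 6.2, its cost at an integer $t$ is either zero or at least $1/16$. Zero is attainable exactly when $t\in\mu_j+Y_L$ for some $j$.

Concatenate the clause programs, starting from position $0$. The total cost can vanish exactly when $t$ encodes a satisfying assignment. Otherwise it is at least $1/16$.

Finally, replace a step with interval $[a,b]$ and cost $g$ by $b-a$ binary increments. Give the $j$th increment the cost $g(a+j)-g(a+j-1)$, and add the constant $g(a)$. By convexity, the cheapest way to obtain a prescribed sum is to put the ones first, and this recovers $g$. Every old position is now a partial sum $w_i$ plus a constant. The increment costs are linear in the $w_i$, so they can be absorbed into the $\varphi_i$. The bound on $T$ follows by counting increments, and that on the $\psi_i$ follows from (6.2) and $0\le\mu_j<n$. □

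**6.3. From Staircases to Pixels.**

*Proof of Theorem 6.1.* Use the grid of pixels $(p,r)$ with $1\le p,r\le T+1$. Call a set $S$ *admissible* if $(p,r)\in S$ implies $(p-1,r)\in S$ and $(p,r+1)\in S$, whenever these pixels exist. Call it *proper* if it is also neither empty nor the whole grid. Every proper set contains $P=(1,T+1)$ and omits $Q=(T+1,1)$.

On the diagonal $p+r-1=i\le T$, an admissible set consists of the pixels with $p\le w_i$, for some $w_i$. Admissibility makes $w$ a staircase. Conversely, every staircase comes from a proper set: put $w_i=\max\{w_T,1\}$ for $i>T$, and take $S=\{(p,r):p\le w_{p+r-1}\}$.

Assign polynomials $h_x(t)$ to the pixels as follows.

- For $x=(p,r)$ with $i=p+r-1\le T$, let
$$h_x(t)=\varphi_i(p)-\varphi_i(p-1)+t\big(\psi_i(p)-\psi_i(p-1)\big).$$
- Let $h_P(t)=qt^2+\sum_i(\varphi_i(0)+t\psi_i(0))-\frac1{32}$.
- Let $h_x=0$ at all remaining pixels except $Q$, and let $h_Q=-\sum_{x\ne Q}h_x$.

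Then $F_t(S)=\sum_{x\in S}h_x(t)$ vanishes on the empty set and on the whole grid. On a proper set it equals $\Phi_t(w)-1/32$.

Orient each grid edge as $(x,y)$, so that admissibility reads $y\in S\Rightarrow x\in S$. Choose a positive $\alpha\ge\max_{0\le t\le n}\sum_x|h_x(t)|$, and define

$$E(u)=\sum_x\sum_{t=0}^{u(x)-1}h_x(t)-\alpha\sum_{(x,y)}\big(u(x)-u(y)\big)+\alpha\sum_{(x,y)}|u(x)-u(y)|.$$

The first two terms form a data term of degree at most three at each pixel. Thus $E$ is an instance of (1.1). With $S_t=\{u>t\}$,

$$E(u)=\sum_{t=0}^{n-1}\Big(F_t(S_t)+2\alpha\,\#\{(x,y):y\in S_t,\ x\notin S_t\}\Big).$$

A non-admissible $S_t$ contributes a nonnegative amount, by the choice of $\alpha$. If the formula is unsatisfiable, so does every admissible $S_t$, and $\min E=0$. If it is satisfiable, take $t$ and $w$ with $\Phi_t(w)=0$, and a corresponding proper set $S$. Then $E(t+\mathbf 1_S)=-1/32$. A global minimizer therefore decides satisfiability.

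For fixed $k$ and $L$,
$$n=(32\cdot4^L)^L\,2^v,\qquad N=(T+1)^2\le2^{(2k+2)v/L}v^{O(1)}.$$
The input length and the construction time are bounded by a fixed power of $N$ times $v^{O(1)}$. Given an algorithm as in (i), choose $L$ large in terms of $k$, $c_0$ and $\eta$. It then solves $k$-SAT in time $O(2^{(1-\eta/2)v})$ for every $k$, contradicting SETH.

For (ii), the bound on the $\psi_i$ shows that each $h_x$ has variation at most $N^{O(1)}n^2$ on $[0,n]$. Rescaling the labels to $[0,1]$ multiplies slopes by $n$, so $\kappa\le N^{O(1)}n^3$. Take $\sigma=1/(64N)$. A minimizer for any tilt in $[0,\sigma]$ has untilted energy at most $\min E+1/64$, so it still decides satisfiability. An algorithm as in (ii) would do this in time $\ell^{O(1)}n^{1-3\eta}$, giving the same contradiction. □

## 7. Conclusions and Future Topics

After a random tilt of size $\sigma$, non-convex total variation labeling can be solved exactly with an expected $O((1+\kappa/\sigma)\log n)$ layers, on continuous domains as well as on graphs. Without a tilt, and assuming SETH, the essentially linear dependence on $n$ cannot be improved even for two-dimensional images.

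The best exponent of $\kappa/\sigma$ remains open: our bounds place it between $1/3$ and $1$. We also do not know whether another algorithm can avoid the factor $\sqrt N$ for independent pixel noise. In setting (C), we bound the volume of the flow problems and make no claim about the running time of a particular solver. The proofs rely on (2.1), so they cover neither the Potts model nor finite-difference discretizations that violate it. No numerical experiments are reported here.
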